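\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Gr}{Gr}
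\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Time-inconsistent mean-field stopping when the population recalls its past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a social planner who stops a mean-field system in discrete time under a nonincreasing discount function with $\delta(1)<1$ and $\delta(k)\to0$. Without decreasing impatience, the known existence theorem requires the common noise to smooth the law of the population. We treat the opposite regime, called \emph{recall}, in which the common noise is atomless and the current distribution determines the previous one and the last shock. Recall holds for McKean--Vlasov Euler schemes on the torus with Gaussian individual noise, additive common noise, smooth interaction, a small time step and a generic drift. Under recall, every bounded Borel reward admits a pure stationary equilibrium that is measurable along the flow from each state. If the policy must be globally Borel, we obtain exact optimality outside an explicit set, null for every invariant law, and arbitrarily small regret on that set. For generalized quasi-hyperbolic discounting, and for an open dense set of rewards, we obtain a pure Borel equilibrium. A set-valued Bellman equation gives all equilibrium values at every state reachable in one step, and history dependence adds no further values. For compact spaces and continuous data, these values are exactly the limits of $N$-agent policies with vanishing expected regret. Each is approached by a Lipschitz mean-field policy whose expected regret is small uniformly in time.
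\end{abstract}

\section{Introduction}

A regulator who watches the distribution of reserves across banks must choose when to intervene. The holder of an American option on an index faces a similar choice. In both cases one decision maker stops a large interacting system, whose members are exposed to their own shocks and to a few aggregate ones. If her discounting is not exponential, her preferences change as time passes, and she needs a stopping rule that each of her future selves is willing to follow.

Yu and Yuan \cite{YY} formulated this problem as a mean-field Markov decision process with stopping. They sought an analogue of Nash's theorem, namely the existence of a stationary equilibrium without behavioral restrictions on the discount function. They proved it when the transition laws of the population distribution have densities, Lipschitz in $L^1$, with respect to one reference measure. This is natural when each agent has finitely many states. For a continuum of states, they verify it in an example where the distribution moves in a finite-dimensional family, and leave general conditions open \cite[Section 4.2]{YY}. The standard model
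\begin{equation}\label{eq:MV}
X_{k+1}=X_k+b(X_k)+c(X_k,\mu_k)+\sigma Z^1_{k+1}+Z^0_{k+1},
\end{equation}
where $\mu_k$ is the law of $X_k$ given the common noise $Z^0$, is therefore not covered.

We show that on the torus, for a small time step and a generic drift, no reference measure exists for \eqref{eq:MV}. The transition laws from different smooth distributions remain mutually singular after any number of steps, because $\mu_k$ records the shocks that produced it. We then use this record to construct equilibria, to describe all their values, and to identify the limit of the $N$-agent problem.

\subsection{Literature Review}

Consistent planning goes back to Strotz \cite{Strotz}. For stopping problems, Huang and Nguyen-Huu \cite{HN} and Huang and Zhou \cite{HZ} construct pure equilibria by iteration. The result of \cite{HZ} covers general Markov chains and nonnegative rewards, under the decreasing impatience condition $\delta(i)\delta(j)\le\delta(i+j)$. Without that condition pure equilibria can fail to exist \cite[Example 3.1]{HZ}. Randomized equilibria are obtained for finite state spaces in \cite{BHWZ}, for quasi-hyperbolic discounting and dominated transitions in \cite{JN}, and for mean-field stopping with dominated transitions in \cite{YY}. The entropy regularization used in \cite{BHWZ,YY} has since been developed for control problems and mean field games \cite{WYZZ,CW,BWYZ}. Jin and Yang \cite{JY} obtain a general existence theorem for a different solution concept.

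The theory of stochastic games draws a related distinction. History-dependent equilibria exist under weak conditions \cite{MP}, and they can be described by adding promised continuation values to the state \cite{APS,DGMM}. Equilibria that are stationary in the original state are known under domination together with further structure \cite{HS}, and they can fail to exist when transitions are singular \cite{Levy}. We take the method of promised values from this literature. The idea that a generic distribution across agents identifies the preceding state appears in Citanna and Siconolfi \cite{CS}, for overlapping-generations economies. Our treatment of states with an infinite past uses coupling from the past \cite{PW} and the monotone scheme of Loynes \cite{Loynes}.

For mean field games, limits of approximate equilibria are studied in \cite{Lacker,Djete}. \.I\c{s}eri and Zhang \cite{IZ} prove dynamic programming and convergence for the set of equilibrium values. For the present problem, \cite[Theorem 4.5]{YY} shows that a regularized mean-field equilibrium is an approximate $N$-agent equilibrium. That result also relies on smoothing by the common noise, and it does not identify the possible limits.

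\subsection{Our Contributions}

We assume throughout that the reward is bounded and Borel, and that $\delta$ is nonincreasing with $\delta(1)<1$ and $\delta(k)\to0$. No form of decreasing impatience is imposed. The recall condition is Assumption \ref{as:recall}.

First, we prove existence under recall (Theorem \ref{thm:exist}). There is a stationary equilibrium that is \emph{pure}, although in the dominated regime randomization can be unavoidable \cite[Section 5.1]{YY}. The main difficulty is that a stationary policy has no initial date. A state may have an infinite chain of predecessors, so there may be no first self whose promise the others can honor. We restart promises at states where this harms no earlier self, which settles all states outside an explicit set $\cN$ that is null for every invariant law. On $\cN$ we give two constructions. One is exact, but uses the axiom of choice and is only measurable along the flow from each state. The other is globally Borel and has arbitrarily small regret. For the discount functions $\delta(k)=K\beta^k$ used in both examples of \cite{YY}, and also for an open dense set of rewards, we get a policy that is both exact and Borel. We do not know whether this is possible for every $\delta$ and every reward.

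Second, we characterize the equilibrium values (Theorem \ref{thm:values}). Although the problem is time-inconsistent, the largest solution of a set-valued Bellman equation determines them. At the states where recall applies, which include all states visited after time zero, pure stationary policies attain every value of a randomized, history-dependent equilibrium.

Third, for compact spaces and continuous data, we relate the mean-field problem and the $N$-agent problem in both directions (Theorem \ref{thm:N}). At the same states, the limits of $N$-agent values under vanishing expected regret are exactly the mean-field equilibrium values. If in addition the influence of the initial distribution fades, one Lipschitz policy has small regret at every configuration of every sufficiently large population (Theorem \ref{thm:uniform}).

Finally, we verify recall for \eqref{eq:MV} on the torus of any dimension, for Gaussian individual noise, any atomless common noise, smooth interaction, small Lipschitz constants and a generic $b$ (Theorem \ref{thm:torus}). We also verify it for an implicit scheme for polynomial potentials on the line, including the double well (Proposition \ref{prop:poly}).

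Section \ref{sec:form} formulates the problem and Section \ref{sec:main} states the mean-field results. Section \ref{sec:N} concerns finite populations. Section \ref{sec:ex} treats the examples, and Section \ref{sec:proofs} contains the remaining proofs.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations}

Let $S$ and $\cZ$ be Polish spaces, and let $E=\mathcal P(S)$ carry the weak topology. When $S$ is compact, we metrize $E$ by the Wasserstein distance $\cW_1$. The common noises $Z^0_1,Z^0_2,\dots$ are independent with law $\vartheta$ on $\cZ$. Given a Borel map $T_0:E\times\cZ\to E$, the unstopped population follows
\[
\mu_{k+1}=T_0(\mu_k,Z^0_{k+1}).
\]
We write $\mu_k=T^k(\mu_0,Z^0_1,\dots,Z^0_k)$. The transition kernel is $P$, and $\mE^\mu$ is the expectation when $\mu_0=\mu$. The reward $r:E\to\mR$ is Borel, with $R:=\sup|r|<\infty$. The discount function $\delta:\{0,1,\dots\}\to[0,1]$ is nonincreasing, with $\delta(0)=1$.

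\subsection{Stopping Policies and Equilibria}

A stationary policy is a map $\phi:E\to[0,1]$, where $\phi(\mu)$ is the probability of stopping at $\mu$. It is \emph{pure} if its values lie in $\{0,1\}$. It is \emph{admissible} if $z\mapsto\phi(T^k(\mu,z))$ is Borel on $\cZ^k$ for every $\mu$ and $k$. Admissibility is enough to define the payoff from every state. Every Borel policy is admissible, and we shall always say which of the two properties we obtain.

For rewards $x_i\in[-R,R]$ and actions $a_i\in[0,1]$, $i\ge1$, set
\[
\Pi_j\big((x_i,a_i)_{i\ge1}\big):=\sum_{k\ge1}\delta(j+k)\,x_ka_k\prod_{i=1}^{k-1}(1-a_i),\qquad j\ge0 .
\]
For an admissible $\phi$ define
\[
W^\phi_j(\mu):=\mE^\mu\,\Pi_j\big((r(\mu_i),\phi(\mu_i))_{i\ge1}\big),\qquad f^\phi:=W^\phi_0 .
\]
Thus $f^\phi(\mu)$ is the value of continuing at $\mu$, and $W_j^\phi(\mu)$ is the value of the same continuation to the self who acted $j$ periods earlier. The loss from choosing $a$, when stopping pays $x$ and continuing pays $v$, is
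\[
\reg(a,x,v):=a(v-x)^++(1-a)(x-v)^+ .
\]

\begin{definition}\label{def:eq}
The \emph{regret} of an admissible policy is $\rho^\phi:=\reg(\phi,r,f^\phi)$. The policy is an \emph{equilibrium} if $\rho^\phi(\mu)=0$ for every $\mu\in E$.
\end{definition}

For Borel policies this is the relaxed equilibrium of \cite[Definition 2.2]{YY}. In equilibrium the planner receives $\max\{r,f^\phi\}$, so it is enough to describe continuation values.

We shall compare stationary policies with a larger class. Fix $\mu_0=\nu$ and a filtration $(\mathcal F_k)$, with $\mathcal F_0$ trivial, such that $Z^0_{k+1}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. For an adapted $[0,1]$-valued process $(a_k)$, put
\begin{equation}\label{eq:hist}
w^k_j:=\mE\big[\Pi_j\big((r(\mu_{k+i}),a_{k+i})_{i\ge1}\big)\,\big|\,\mathcal F_k\big].
\end{equation}
The process is a \emph{history-dependent equilibrium from $\nu$} if $\reg(a_k,r(\mu_k),w_0^k)=0$ almost surely for every $k$. Its continuation value is $w^0_0$.

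\subsection{Standing Assumptions}

\begin{assumption}\label{as:delta}
$\delta(1)<1$ and $\delta(k)\to0$ as $k\to\infty$.
\end{assumption}

\begin{assumption}[Recall]\label{as:recall}
The law $\vartheta$ is atomless, and there is a Borel set $G\subset E$ containing the range of $T_0$ such that:
\begin{itemize}
\item[(a)] $T_0$ is injective on $G\times\cZ$;
\item[(b)] for each $\mu\in E$, the set $T_0(\mu,\cZ)$ meets $T_0(\mu',\cZ)$ for at most one $\mu'\in G$.
\end{itemize}
\end{assumption}

If the common noise is additive, with $\cZ=S$ a torus or a Euclidean space, then (b) follows from (a). Indeed, the sets $T_0(\mu,\cZ)$ are then orbits under translation, so any two are equal or disjoint.

By the Lusin--Souslin theorem \cite[15.2]{Kechris}, the set $G':=T_0(G\times\cZ)\subset G$ is Borel, and the inverse map
\[
(\pi,\zeta):G'\to G\times\cZ,\qquad T_0(\pi\mu,\zeta\mu)=\mu,
\]
is Borel. We call $\pi\mu$ the \emph{predecessor} of $\mu$. By induction, $T^k$ is injective on $G\times\cZ^k$ for every $k$.

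\begin{remark}
For each $k$, the laws $P^k(\mu,\cdot)$, $\mu\in G$, are carried by disjoint Borel sets. The set $G$ is uncountable, so no $\sigma$-finite measure dominates these laws, and they are not continuous in total variation. Thus no model with recall satisfies Assumption 2 or Assumption 4 of \cite{YY}.
\end{remark}

\section{Main Results}\label{sec:main}

We begin with the exceptional set. Let
\[
\bar r(\mu):=\min\{t\ge0:\ r(\mu_k)\le t\ \ \mP^\mu\text{-a.s. for all }k\ge1\}.
\]
This function is Borel, and $\bar r(\mu_k)\le\bar r(\mu)$ holds $\mP^\mu$-a.s. Define
\[
D:=\{r>\delta(1)\bar r\}\cup\{\bar r=0\},\qquad
\cN:=\{\mu\in G:\ \pi^n\mu\text{ is defined and lies outside }D\text{ for all }n\ge0\}.
\]
At a state in $D$, either stopping beats every continuation or no positive reward lies ahead. A state in $\cN$ has an infinite past during which neither ever happened.

\begin{proposition}\label{prop:N}
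Under Assumptions \ref{as:delta} and \ref{as:recall}, the set $\cN$ is Borel, it is never entered from $G\setminus\cN$, and it is null for every $P$-invariant probability measure.
\end{proposition}

\begin{proof}
The first two claims hold because $\pi$ is Borel and $\pi(\cN)\subset\cN$. Let $\mathfrak m$ be invariant. Then $\mathfrak m(G)=1$, so $\mathfrak m(\cN)=\int_\cN P^k(\mu,\cN)\,\mathfrak m(d\mu)$ for all $k$. If $\mathfrak m(\cN)>0$, there is a $\mu\in\cN$ from which the flow stays in $\cN$ almost surely. Along this flow $r(\mu_k)\le\delta(1)\bar r(\mu_k)\le\delta(1)\bar r(\mu)$. Hence $\bar r(\mu)\le\delta(1)\bar r(\mu)$, so $\bar r(\mu)=0$ and $\mu\in D$. This contradicts $\mu\in\cN$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{as:delta} and \ref{as:recall} hold.
\begin{itemize}
\item[(i)] There is a pure admissible equilibrium that is Borel on $G\setminus\cN$.
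\item[(ii)] For every $\eps>0$ there is a pure Borel policy $\phi$ with $\rho^\phi=0$ on $E\setminus\cN$ and $\rho^\phi\le\eps$ on $\cN$.
\item[(iii)] If $\delta(k)=K\beta^k$ for $k\ge1$, where $0<\beta<1$ and $0<K<1/\beta$, there is a pure Borel equilibrium.
\item[(iv)] For fixed $\delta$, the rewards that admit a pure Borel equilibrium contain an open dense subset of the bounded Borel functions on $E$, in the supremum norm.
\end{itemize}
\end{theorem}

We next describe the values. The vector $W^\phi(\mu)=(W_j^\phi(\mu))_{j\ge0}$ lies in the compact convex set
\[
\mK:=\prod_{j\ge0}[-R\delta(j+1),R\delta(j+1)],
\]
and it satisfies
\begin{equation}\label{eq:rec}
W^\phi(\mu)=\mE^\mu H\big(\mu_1,\phi(\mu_1),W^\phi(\mu_1)\big),\qquad
H_j(\mu,a,w):=a\,\delta(j+1)r(\mu)+(1-a)w_{j+1}.
\end{equation}
Call a correspondence $\Gamma$ from $E$ to $\mK$ \emph{standard} if it has nonempty compact values and a Borel graph $\Gr\Gamma$. For such a $\Gamma$ and a finitely supported real sequence $\ell$, set
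\begin{align*}
\cA_\Gamma(\mu)&:=\{(a,w)\in\{0,1\}\times\Gamma(\mu):\ \reg(a,r(\mu),w_0)=0\},\\
h_{\Gamma,\ell}(\mu)&:=\max\{\ell\cdot H(\mu,a,w):\ (a,w)\in\cA_\Gamma(\mu)\}.
\end{align*}
The set-valued Bellman operator is
\begin{equation}\label{eq:bellman}
(\cB\Gamma)(\mu):=\{w\in\mK:\ \ell\cdot w\le Ph_{\Gamma,\ell}(\mu)\text{ for all }\ell\}.
\end{equation}
It describes, through support functions, the vectors that arise when the next self responds optimally to a continuation chosen from $\Gamma$. Put
\[
\Gamma_0:=\mK,\qquad\Gamma_{n+1}:=\cB\Gamma_n,\qquad\Gamma^*:=\bigcap_n\Gamma_n,\qquad
\mV(\mu):=\{w_0:\ w\in\Gamma^*(\mu)\}.
\]
Lemma \ref{lem:fixed} shows that $\Gamma^*$ is the largest standard solution of $\Gamma=\cB\Gamma$ and that $\mV(\mu)$ is a nonempty compact interval.

\begin{theorem}\label{thm:values}
Let Assumptions \ref{as:delta} and \ref{as:recall} hold. For $\nu\in G$ and $v\in\mR$, the following are equivalent:
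\begin{itemize}
\item[(a)] $v\in\mV(\nu)$;
\item[(b)] $v=f^\phi(\nu)$ for a pure admissible equilibrium $\phi$;
\item[(c)] $v$ is the continuation value of a history-dependent equilibrium from $\nu$.
\end{itemize}
In this case the Borel policy of Theorem \ref{thm:exist}(ii) can be chosen so that $f^\phi(\nu)=v$ and the regret vanishes at $\nu$ and at every state reachable from $\nu$.
\end{theorem}

The two theorems are proved in Subsections \ref{sub:restart} and \ref{sub:qh}.

\section{Connections to the $N$-agent Problem}\label{sec:N}

As in \cite[Section 4]{YY}, let the unstopped agents follow
\[
X^{i,N}_{k+1}=T^r_0\big(X^{i,N}_k,\mu^N_k,Z^i_{k+1},Z^0_{k+1}\big),\qquad
\mu^N_k:=\frac1N\sum_{i=1}^N\boldsymbol\delta_{X_k^{i,N}} .
\]
Here $T_0^r$ is Borel and $\boldsymbol\delta_x$ is the Dirac mass. The individual noises are i.i.d., and the individual noises, common noises and initial states are mutually independent. The map $T_0(\mu,z)$ is the law of $T_0^r(X,\mu,Z^1_1,z)$, where $X\sim\mu$ is independent of $Z_1^1$.

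The planner receives $r(\mu^N_k)$ when she stops. By symmetry, $\mu^N$ is a Markov chain on the set $E_N$ of $N$-point empirical measures. Let $P_N$ be its kernel, and let $W_N^\phi$, $f_N^\phi$ and $\rho_N^\phi$ be defined as before with $P_N$ in place of $P$.

\begin{assumption}\label{as:cont}
The spaces $S$ and $\cZ$ are compact, and $T_0$ and $r$ are continuous.
\end{assumption}

\begin{theorem}\label{thm:N}
Let Assumptions \ref{as:delta}--\ref{as:cont} hold, and let the initial states be i.i.d.\ with law $\nu\in G$. For $v\in\mR$, the following are equivalent:
\begin{itemize}
\item[(a)] $v\in\mV(\nu)$.
\item[(b)] For every $\eps>0$ there is a Lipschitz policy $\phi:E\to[0,1]$ such that, for all sufficiently large $N$,
\[
\mE\big|f^\phi_N(\mu^N_0)-v\big|\le\eps\qquad\text{and}\qquad\sup_{k\ge0}\mE\,\rho^\phi_N(\mu^N_k)\le\eps .
\]
\item[(c)] Along some sequence $N\to\infty$ there are Borel policies $\phi_N$ such that $f_N^{\phi_N}(\mu_0^N)\to v$ in probability and $\mE\,\rho_N^{\phi_N}(\mu^N_k)\to0$ for every $k$.
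\end{itemize}
\end{theorem}

In particular, every constant limit of continuation values of exact $N$-agent equilibria lies in $\mV(\nu)$. We do not claim that exact $N$-agent equilibria fill this interval.

Part (b) controls the regret in expectation along the flow. The next result controls it at every configuration, provided that the influence of the initial distribution fades:
\begin{equation}\label{eq:fading}
\lim_{n\to\infty}\ \sup_{\mu,\mu'\in E,\ z\in\cZ^n}\cW_1\big(T^n(\mu,z),T^n(\mu',z)\big)=0 .
\end{equation}
This is compatible with recall, since the trace of the past can shrink without disappearing.

\begin{theorem}\label{thm:uniform}
Let Assumptions \ref{as:delta}--\ref{as:cont} and \eqref{eq:fading} hold. For every $\eps>0$ there is a Lipschitz policy $\phi:E\to[0,1]$ such that $\sup_E\rho^\phi\le\eps$, and $\sup_{E_N}\rho_N^\phi\le\eps$ for all sufficiently large $N$.
\end{theorem}

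Averaging over the initial states shows that this policy is an $\eps$-equilibrium in the sense of \cite[Definition 4.4]{YY}. Both theorems are proved in Subsection \ref{sub:N}. The proofs give no rate in $N$.

\section{Examples}\label{sec:ex}

\subsection{McKean--Vlasov Dynamics on the Torus}

Let $S=\cZ=\mT^d=\mR^d/\mathbb Z^d$, and consider \eqref{eq:MV} with $\sigma>0$ and standard Gaussian $Z^1_k$. Suppose that $c(\cdot,\mu)\in C^\infty(\mT^d;\mR^d)$ for each $\mu$, and that
\[
|c(x,\mu)-c(x',\mu')|\le L_0\big(|x-x'|+\cW_1(\mu,\mu')\big),\qquad L_0<\tfrac13 .
\]
We consider drifts $b$ with $L_1:=\Lip(b)+L_0<\frac13$. In an Euler scheme $b$ and $c$ are multiplied by the time step, so these bounds say that the step is small. With $\Psi_\mu(x):=x+b(x)+c(x,\mu)$ and $\gamma$ the periodized Gaussian density of variance $\sigma^2$,
\[
T_0(\mu,z)=\gamma*(\Psi_\mu+z)_\#\mu .
\]
This map is continuous.

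\begin{theorem}\label{thm:torus}
Fix $\sigma$, $c$ and an integer $n\ge1$. There is a dense $G_\delta$ subset of
\[
\mathcal U:=\{b\in C^n(\mT^d;\mR^d):\ \Lip(b)+L_0<\tfrac13\}
\]
on which Assumption \ref{as:recall} holds for every atomless $\vartheta$, with $G$ the set of laws having a positive $C^\infty$ density. Condition \eqref{eq:fading} also holds if $L_0$ is below a positive constant depending only on $\sigma$ and $d$.
\end{theorem}

The common noise may be degenerate, for instance one-dimensional. The proof rests on an explicit criterion, which also allows $n=0$ and thus covers drifts whose Jacobian jumps. Call $x$ an \emph{$n$-singular point} of a function if on no neighborhood of $x$ the function agrees almost everywhere with a $C^n$ function.

\begin{lemma}\label{lem:criterion}
Let $n\ge0$, and let $b\in C^n$ be Lipschitz with $L_1<\frac13$. Suppose that the set $\Sigma$ of $n$-singular points of $J_\mu:=\det D\Psi_\mu$ does not depend on $\mu$, is nonempty, and lies in a closed ball of radius $\frac18$. Then $T_0$ is injective on the pairs $(\mu,z)$ for which $\mu$ has a positive $C^n$ density.
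\end{lemma}

\begin{proof}
Suppose that $T_0(\mu,z)=T_0(\mu',z')$ for two such pairs. No Fourier coefficient of $\gamma$ vanishes, so
\[
(\Psi_\mu+z)_\#\mu=(\Psi_{\mu'}+z')_\#\mu' .
\]
The map $\Psi_\mu$ is a bi-Lipschitz homeomorphism, and it is a $C^n$ diffeomorphism if $n\ge1$. If $p$ is the density of $\mu$, the density $q$ of the common image satisfies $q(\Psi_\mu(x)+z)=p(x)/J_\mu(x)$ almost everywhere. Both $p$ and $J_\mu$ lie between positive constants. The set of $n$-singular points of $q$ is therefore
\begin{equation}\label{eq:sing}
z+\Psi_\mu(\Sigma)=z'+\Psi_{\mu'}(\Sigma).
\end{equation}

Lift $\Sigma$ to a compact subset of $\mR^d$ of diameter at most $\frac14$. The two sides of \eqref{eq:sing} lift to sets of diameter less than $\frac13$, so they differ by a single integer vector. After changing the lift of $z'$, \eqref{eq:sing} holds in $\mR^d$. Maximizing the scalar product with $z-z'$ over both sides gives
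\[
|z-z'|\le\sup|\Psi_\mu-\Psi_{\mu'}|\le L_1\cW_1(\mu,\mu').
\]

Now let $X\sim\mu$, lifted to $\mR^d$, and put $X':=\Psi_{\mu'}^{-1}(\Psi_\mu(X)+z-z')$. On the torus $X'\sim\mu'$, and
\[
(1-L_1)|X-X'|\le|\Psi_{\mu'}(X')-\Psi_{\mu'}(X)|=|\Psi_\mu(X)-\Psi_{\mu'}(X)+z-z'|\le2L_1\cW_1(\mu,\mu').
\]
Since $2L_1<1-L_1$, taking expectations gives $\mu=\mu'$, and then $z=z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
We first show that the drifts covered by Lemma \ref{lem:criterion} are dense in $\mathcal U$. Smooth drifts are dense, so start from a smooth $b_0\in\mathcal U$. Let $\chi$ be smooth, positive on $\{|x|<\frac18\}$ and zero elsewhere. Put
\[
u(x):=\chi(x)|x_1|^{n+1/2},\qquad b:=b_0+t\,u\,e_1,
\]
with $t>0$ small. The matrix $A:=I+Db_0+D_xc(\cdot,\mu)$ is smooth and $\|A-I\|<\frac13$, so $(A^{-1})_{11}>0$. Moreover $J_\mu=(1+t\,\nabla u\cdot A^{-1}e_1)\det A$. Up to a $C^n$ function, $\nabla u\cdot A^{-1}e_1$ equals
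\[
(n+\tfrac12)\,\chi\,(A^{-1})_{11}\operatorname{sgn}(x_1)|x_1|^{n-1/2}.
\]
Hence $\Sigma=\{x_1=0,\ |x|\le\frac18\}$ for every $\mu$, and the lemma applies.

Let $G_j$ be the closure in $E$ of the laws with a density $p\ge1/j$ such that $\|p\|_{C^{n+1}}\le j$. By the Arzel\`a--Ascoli theorem, each element of $G_j$ has a positive $C^n$ density. Let $\mathcal U_j$ consist of those $b\in\mathcal U$ for which two points of $G_j\times\mT^d$ at distance at least $1/j$ have the same image under $T_0$. This set is closed, because $G_j\times\mT^d$ is compact and $T_0$ is jointly continuous in $(b,\mu,z)$. By the preceding paragraph it has empty interior. Baire's theorem shows that $\mathcal U\setminus\bigcup_j\mathcal U_j$ is a dense $G_\delta$. For $b$ in this set, $T_0$ is injective on $G\times\mT^d$, since $G\subset\bigcup_jG_j$. The Borel set $G$ contains the range of $T_0$, and the common noise is additive. Thus Assumption \ref{as:recall} holds.

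Finally, let $\alpha:=\min\gamma>0$. Convolution with $\gamma$ contracts the total variation distance by the factor $1-\alpha$, and it is $C_\sigma$-Lipschitz from $\cW_1$ to total variation. Comparing through $(\Psi_\mu+z)_\#\mu'$ gives
\[
\|T_0(\mu,z)-T_0(\mu',z)\|_{\rm TV}\le\big(1-\alpha+C_\sigma L_0\sqrt d\,\big)\|\mu-\mu'\|_{\rm TV}.
\]
This yields \eqref{eq:fading} when $C_\sigma L_0\sqrt d<\alpha$.
\end{proof}

\subsection{Polynomial Potentials on the Line}

Recall also occurs with analytic coefficients. Let $S=\cZ=\mR$, let $Q$ be an increasing polynomial of degree $n\ge3$, and let $c:E\to\mR$ be Borel. With $\sigma>0$ and standard Gaussian $Z^1_k$, consider
\begin{equation}\label{eq:poly}
X_{k+1}=Q^{-1}(X_k)+c(\mu_k)+\sigma Z^1_{k+1}+Z^0_{k+1}.
\end{equation}
For instance, take $Q(y)=y+\Delta(y^3-y+\theta y)$ with $0<\Delta<1$ and $\theta>0$. Let $c(\mu)$ be $\Delta\theta$ times the mean of $\mu$, or zero if there is no mean. This is a split-step implicit scheme for the double-well model of Dawson \cite{Dawson}, with common noise added.

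\begin{proposition}\label{prop:poly}
For every atomless $\vartheta$, the model \eqref{eq:poly} satisfies Assumption \ref{as:recall}, with $G$ the set of convolutions of a probability measure with $N(0,\sigma^2)$.
\end{proposition}

\begin{proof}
The set $G$ is an injective continuous image of $E$, so it is Borel. The distribution function of any law in $G$ extends to an entire function. Let $\mu,\mu'\in G$ have distribution functions $F,\tilde F$, and suppose that $T_0(\mu,z)=T_0(\mu',z')$. Put $s=c(\mu)+z$ and $s'=c(\mu')+z'$. After cancelling the Gaussian factor,
\[
\Phi(y):=F(Q(y-s))=\tilde F(Q(y-s'))
\]
on $\mR$, and hence on $\mathbb C$. If $s=s'$, then $\mu=\mu'$ and $z=z'$. Suppose that $s\ne s'$.

Near infinity, $Q(y-s)$ is a constant multiple of $\psi(y)^n$ for a univalent map $\psi(y)=y-p+O(1/|y|)$. For $\omega^n=1$, the function $\Phi$ is therefore invariant under
\[
y\mapsto\psi^{-1}(\omega\psi(y))=p+\omega(y-p)+O(1/|y|).
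\]
The second representation gives similar symmetries with center $p+s'-s$. Composing one symmetry of each kind, with inverse multipliers and in either order, shows that $\Phi$ is invariant near infinity under maps
\[
y\mapsto y\pm(1-\omega)(s'-s)+O(1/|y|),\qquad\omega=e^{\pm2\pi i/n}.
\]
As $n\ge3$, the four translation vectors positively span the plane. So for every large $y$ there is a $\tilde y$ with $|\tilde y|<|y|$ and $\Phi(\tilde y)=\Phi(y)$. The maximum principle makes $\Phi$ constant, which is impossible for a distribution function.
\end{proof}

\subsection{An Example with Explicit Values}

Let $S=\cZ=[0,1]$ and let $\vartheta$ be uniform. Each agent keeps her state with probability $\kappa\in[0,\frac13]$ and otherwise moves to a common target:
\[
T_0(\mu,z)=\kappa\mu+(1-\kappa)\boldsymbol\delta_z .
\]
Let $g$ equal $1$ on $[0,0.45]$ and $3$ on $[0.55,1]$, and be affine in between. With $q_\mu$ the quantile function, take the Lipschitz reward $r(\mu)=g\big(3\int_{1/3}^{2/3}q_\mu(t)\,dt\big)$. Then $r(T_0(\mu,z))=g(z)$, so the future rewards are i.i.d.\ copies of $\xi:=g(Z_1^0)$, whatever $\kappa$ is. Let $\delta(1)=0.6$ and $\delta(k)=0$ for $k\ge2$.

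If $\kappa=0$, the assumptions of \cite[Theorem 3.5]{YY} hold. The continuation value of an equilibrium is a constant $v$ satisfying
\[
0.6\,\mE[\xi\ind_{\{\xi>v\}}]\le v\le0.6\,\mE[\xi\ind_{\{\xi\ge v\}}].
\]
The only solution is $v=1$.

If $\kappa>0$, the largest atom of $T_0(\mu,z)$ reveals $z$, and then $\mu$ is determined. Assumption \ref{as:recall} holds with $G=E$. Each $\Gamma_n$ is a constant interval $[l_n,u_n]$ in the coordinate $w_0$, with $[l_0,u_0]=[-1.8,1.8]$ and
\[
l_{n+1}=0.6\,\mE[\xi\ind_{\{\xi>u_n\}}],\qquad u_{n+1}=0.6\,\mE[\xi\ind_{\{\xi\ge l_n\}}].
\]
The iteration is constant from $n=2$ on and gives $\mV=[0.9234,\,1.2]$. Thus an arbitrarily small $\kappa>0$ turns a unique stationary continuation value into a fixed interval, although the law of the rewards does not change.

\section{Proofs}\label{sec:proofs}

Assumptions \ref{as:delta} and \ref{as:recall} are in force. We fix a Borel map $U:\cZ\to[0,1]$ that is uniformly distributed under $\vartheta$, which exists because $\vartheta$ is atomless. We use two published selection results.

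\begin{itemize}
\item[(S1)] (Arsenin--Kunugui, \cite[18.18]{Kechris}.) A Borel subset of a product of a standard Borel space and a Polish space, all of whose sections are compact, has a Borel projection and a Borel selection over that projection.
\item[(S2)] Let $X$ be standard Borel, and let $F$ be a uniformly bounded correspondence from $X\times\cZ$ to $\mR^n$ with nonempty compact values and a Borel graph. Let $v:X\to\mR^n$ be Borel, with
\[
\ell\cdot v(x)\le\int\max_{y\in F(x,z)}\ell\cdot y\ \vartheta(dz)\qquad\text{for all }x\in X,\ \ell\in\mR^n .
\]
Then $F$ has a Borel selection $g$ such that $\int g(x,z)\,\vartheta(dz)=v(x)$ for all $x$.
\end{itemize}

In (S2), the inequalities place $v(x)$ in the Aumann integral of $F(x,\cdot)$, which is compact and convex because $\vartheta$ is atomless \cite{Aumann}. The jointly measurable selection is then given by the measurable choice theorem of Mertens \cite{Mertens}; see also \cite{Artstein}.

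\subsection{Preliminary Results}

The sum of the first $m$ terms of $\Pi_0$ is affine in each action and takes values in $[-R,R]$. The remaining terms add up to at most $R\delta(m+1)$ in absolute value. Hence, for every $m\ge1$,
\begin{equation}\label{eq:stab}
\big|\Pi_0((x_i,a_i)_i)-\Pi_0((x_i',a_i')_i)\big|\le\max_{i\le m}|x_i-x_i'|+2R\sum_{i\le m}|a_i-a_i'|+2R\delta(m+1).
\end{equation}
Also, $\reg(a,x,v)$ is $1$-Lipschitz in $x$ and in $v$, and it is affine and $2R$-Lipschitz in $a$ when $|x|,|v|\le R$.

\begin{lemma}\label{lem:fixed}
The correspondences $\Gamma_n$ and $\Gamma^*$ are standard and have convex values, and $\Gamma^*$ is the largest standard fixed point of $\cB$. Moreover,
\begin{equation}\label{eq:bounds}
0\le w_j\le\delta(j+1)\bar r(\mu)\qquad\text{for all }w\in\Gamma^*(\mu),\ j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be standard. Then $\cA_\Gamma$ has nonempty compact values and a Borel graph. By (S1), each $h_{\Gamma,\ell}$ is Borel and $\cA_\Gamma$ has a Borel selection. The mean of $H$ along this selection under $P(\mu,\cdot)$ lies in $\cB\Gamma(\mu)$. Rational $\ell$ suffice in \eqref{eq:bellman}, so $\cB\Gamma$ is standard, and its values are convex.

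The operator $\cB$ is monotone, so $(\Gamma_n)$ decreases and $\Gamma^*$ is standard. Compactness gives $h_{\Gamma_n,\ell}\downarrow h_{\Gamma^*,\ell}$, and dominated convergence gives $\cB\Gamma^*=\bigcap_n\cB\Gamma_n=\Gamma^*$. Every standard fixed point lies in each $\Gamma_n$, by induction.

Let $c\ge0$ be the least number such that $r(\mu)\ge-c$ whenever $\cA_{\Gamma^*}(\mu)$ contains a pair with $a=1$. Let $\underline w_j$ be the infimum of $w_j$ over $\Gr\Gamma^*$. Taking $\ell=-e_j$ in the fixed point equation gives $\underline w_j\ge\min\{-c\delta(j+1),\underline w_{j+1}\}$. Since $\underline w_j\to0$, it follows that $\underline w_j\ge-c\delta(j+1)$. A pair with $a=1$ has $r(\mu)\ge w_0\ge-c\delta(1)$. Thus $c\le c\delta(1)$, so $c=0$, which proves the lower bound.

Let $d_j$ be the supremum of $(w_j-\delta(j+1)\bar r(\mu))^+$ over $\Gr\Gamma^*$. Both $r(\mu_1)$ and $\bar r(\mu_1)$ are at most $\bar r(\mu)$ almost surely, so the choice $\ell=e_j$ gives $d_j\le d_{j+1}$. Since $d_j\to0$, every $d_j$ vanishes.
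\end{proof}

From now on $\cA:=\cA_{\Gamma^*}$. We regard $w\in\Gamma^*(\mu)$ as a promise to the present self and to all earlier ones. The convexity behind (S2) is a finite-dimensional fact, so we only arrange for pure actions to keep finitely many coordinates of a promise. This will suffice, because a promise first made $n$ periods ago concerns only $n+1$ selves.

\begin{lemma}\label{lem:select}
For each $n\ge0$ there is a Borel map $\Theta_n$ on $\Gr\Gamma^*\times\cZ$ such that $\Theta_n(\mu,w,z)\in\cA(T_0(\mu,z))$ everywhere, and
\begin{equation}\label{eq:keep}
w_j=\int H_j\big(T_0(\mu,z),\Theta_n(\mu,w,z)\big)\,\vartheta(dz),\qquad0\le j\le n .
\end{equation}
\end{lemma}

\begin{proof}
Apply (S2) with $X=\Gr\Gamma^*$ and $v(\mu,w)=(w_0,\dots,w_n)$. Take for $F(\mu,w,z)$ the image of $\cA(T_0(\mu,z))$ under $(H_0,\dots,H_n)(T_0(\mu,z),\cdot)$. The required inequalities hold because $\Gamma^*=\cB\Gamma^*$. By (S1), the resulting selection of $F$ lifts to a Borel selection of $\cA(T_0(\mu,z))$.
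\end{proof}

\subsection{Construction of Stationary Equilibria}\label{sub:restart}

Fix $\nu\in G$ and $v\in\mV(\nu)$. Choose a Borel selection $(a^*,w^*)$ of $\cA$ with $w_0^*(\nu)=v$, and let
\[
\cN_\nu:=\{\mu\in\cN:\ \pi^n\mu\ne\nu\text{ for all }n\ge0\}.
\]
Suppose that $M\subset\cN_\nu$ meets the chain $\mu,\pi\mu,\pi^2\mu,\dots$ of every $\mu\in\cN_\nu$. We restart promises on
\[
B:=(G\setminus G')\cup(D\cap G)\cup\{\nu\}\cup M .
\]
For every $\mu\in G$ there is a least $n(\mu)\ge0$ with $\pi^{n(\mu)}\mu\in B$. By induction on $n(\mu)$, define
\begin{equation}\label{eq:construct}
(\phi(\mu),w(\mu)):=
\begin{cases}
(a^*(\mu),w^*(\mu)),&n(\mu)=0,\\
\Theta_{n(\mu)-1}\big(\pi\mu,w(\pi\mu),\zeta\mu\big),&n(\mu)\ge1.
\end{cases}
\end{equation}
Then $(\phi(\mu),w(\mu))\in\cA(\mu)$ for all $\mu\in G$.

Call $Y\subset G$ \emph{forward invariant} if $T_0(Y\times\cZ)\subset Y$. The set $G\setminus\cN_\nu$ is forward invariant. The chain of predecessors of any of its points reaches $B$ at a point outside $M$. So on $G\setminus\cN_\nu$ the construction does not involve $M$, and it is Borel there.

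\begin{lemma}\label{lem:verify}
Suppose that $z\mapsto\phi(T^k(\mu,z))$ is Borel for all $\mu\in G$ and $k\ge1$. Let $Y\subset G$ be forward invariant, with $\vartheta\{z:T_0(\mu,z)\in M\}\le\eta$ for all $\mu\in Y$. Then, for every $m\ge1$,
\[
\rho^\phi(\mu)\le|w_0(\mu)-f^\phi(\mu)|\le2R\big(m\eta+\delta(m+1)\big),\qquad\mu\in Y.
\]
In particular, if $\eta=0$, then $f^\phi=w_0$ and $\rho^\phi=0$ on $Y$.
\end{lemma}

\begin{proof}
The first inequality holds because $\reg(\phi,r,w_0)=0$. For the second, let
\[
\eps_j:=\sup\{|w_j(\mu)-W_j^\phi(\mu)|:\ \mu\in Y,\ n(\mu)\ge j\}\le2R\delta(j+1),
\]
with $\sup\emptyset=0$. Take $\mu\in Y$ with $n:=n(\mu)\ge j$, and write $\mu'=T_0(\mu,z)$. By \eqref{eq:keep} and \eqref{eq:rec}, the numbers $w_j(\mu)$ and $W_j^\phi(\mu)$ are the $\vartheta$-means of
\begin{equation}\label{eq:two}
H_j\big(\mu',\Theta_n(\mu,w(\mu),z)\big)\qquad\text{and}\qquad H_j\big(\mu',\phi(\mu'),W^\phi(\mu')\big).
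\end{equation}
We compare these two quantities in four cases.

If $\mu'\notin B$, then $n(\mu')=n+1\ge j+1$ and $\Theta_n(\mu,w(\mu),z)=(\phi(\mu'),w(\mu'))$. The difference is at most $\eps_{j+1}$.

If $r(\mu')>\delta(1)\bar r(\mu')$, then by \eqref{eq:bounds} every pair in $\cA(\mu')$ has $a=1$. Both quantities equal $\delta(j+1)r(\mu')$.

If $\mu'$ is any other point of $D$, then $\bar r(\mu')=0$ and $r(\mu')\le0$. By \eqref{eq:bounds}, every pair $(a,w')\in\cA(\mu')$ has $w'=0$ and $a\,r(\mu')=0$. Again by \eqref{eq:bounds}, $\phi$ stops on $G$ only where $r\ge0$, while $r\le0$ almost surely along the flow from $\mu'$. Hence $W^\phi(\mu')=0$, and both quantities in \eqref{eq:two} vanish.

Since $\mu'\in G'$, the only remaining case is $\mu'\in M\cup\{\nu\}$. It has probability at most $\eta$, because $P(\mu,\cdot)$ is atomless. The difference is then at most $2R$.

Altogether $\eps_j\le\eps_{j+1}+2R\eta$. Iterating this $m$ times from $j=0$ proves the lemma.
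\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}(i), (ii) and (iv)]
The function $f^\phi$ depends only on the restriction of $\phi$ to $G$. Off $G$ we set $\phi:=\ind_{\{r>f^\phi\}}$, which has zero regret there. It remains to choose $M$.

(i) Call $\mu,\mu'\in\cN_\nu$ equivalent if $\pi^i\mu=\pi^j\mu'$ for some $i,j\ge0$. Each equivalence class $C$ is Borel. By the axiom of choice, pick one $\mu_C$ in each class, and let $M$ consist of all the points $\pi^j\mu_C$, $j\ge0$. Then $M$ meets every chain of predecessors in $\cN_\nu$, and $M\cap C$ is countable.

The set $Y_C:=C\cup(G\setminus\cN_\nu)$ is Borel and forward invariant, and \eqref{eq:construct} is Borel on it. For any $\mu\in E$, Assumption \ref{as:recall}(b) shows that all points of $T_0(\mu,\cZ)\cap\cN_\nu$ have the same predecessor. So from time one on, the flow from $\mu$ stays in $G\setminus\cN_\nu$ or in a single $Y_C$. Hence $\phi$ is admissible. For $\mu\in G$, the set $\{z:T_0(\mu,z)\in M\}$ is countable and thus $\vartheta$-null. Lemma \ref{lem:verify} applies with $Y=G$ and $\eta=0$. Therefore $\phi$ is an equilibrium, and $f^\phi(\nu)=v$.

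(ii) Partition $\cZ$ into Borel sets $\cZ_1,\dots,\cZ_q$ of probability $1/q$. For $\mu\in\cN_\nu$, let $i(\mu)$ be the least $i$ such that $\zeta(\pi^n\mu)\in\cZ_i$ for infinitely many $n$. This function is Borel, and $i(\pi\mu)=i(\mu)$. The Borel set
\[
M:=\{\mu\in\cN_\nu:\ \zeta\mu\in\cZ_{i(\mu)}\}
\]
therefore meets every chain of predecessors in $\cN_\nu$, and the resulting $\phi$ is Borel. If $\mu\in G$ and $T_0(\mu,z)\in M$, then $\mu\in\cN_\nu$ and $z\in\cZ_{i(\mu)}$. So Lemma \ref{lem:verify} applies with $Y=G$ and $\eta=1/q$. Choosing first $m$ and then $q$ large gives $\rho^\phi\le\eps$. The lemma also applies with $Y=G\setminus\cN_\nu$ and $\eta=0$. This set contains $G\setminus\cN$, the state $\nu$ and all states reachable from $\nu$. The regret vanishes on it, and $f^\phi(\nu)=v$.

(iv) Let $\phi$ be given by (ii) for the reward $r$, and put $s:=2\phi-1$. With $\phi$ fixed, the map $A$ that sends a reward to its continuation value is linear, with norm at most $\delta(1)<1$. The bound $\rho^\phi\le\eps$ says that $s\,(I-A)r\ge-\eps$. The reward
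\[
r':=r+2\eps(I-A)^{-1}s
\]
lies within $2\eps/(1-\delta(1))$ of $r$ and satisfies $s\,(I-A)r'\ge\eps$. If $\|r''-r'\|_\infty<\eps/2$, then $s\,(I-A)r''>0$, so $\phi$ is an equilibrium for $r''$. The union of these balls over all $r$ and $\eps$ is open and dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
The implication (a)$\Rightarrow$(b) and the last assertion were obtained in the preceding proof. For (b)$\Rightarrow$(c), take $a_k=\phi(\mu_k)$.

Assume (c). We show by induction on $n$ that the vectors \eqref{eq:hist} satisfy $w^k\in\Gamma_n(\mu_k)$ almost surely for all $k$. This is clear for $n=0$. Suppose that it holds for $n$. An action with zero regret is a convex combination of pure actions with zero regret. Hence, for every rational $\ell$,
\[
\ell\cdot w^k=\mE\big[\ell\cdot H(\mu_{k+1},a_{k+1},w^{k+1})\,\big|\,\mathcal F_k\big]\le Ph_{\Gamma_n,\ell}(\mu_k).
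\]
This is the claim for $n+1$. Taking $k=0$ gives $w^0\in\Gamma^*(\nu)$, which is (a).
\end{proof}

\subsection{Quasi-hyperbolic Discounting}\label{sub:qh}

For these discount functions all earlier selves rank continuations in the same way. A promise is then a single number, and it can be passed on monotonically.

\begin{proof}[Proof of Theorem \ref{thm:exist}(iii)]
For a Borel policy, $f^\phi$ is the unique bounded Borel solution on $G$ of
\begin{equation}\label{eq:qh}
f=\beta P\big[\phi Kr+(1-\phi)f\big].
\end{equation}

\textbf{Step 1: an invariant family of intervals.} For Borel functions $l\le u$ on $G$, let $C(\mu)$ be the set of numbers $aKr(\mu)+(1-a)x$ with $x\in[l(\mu),u(\mu)]$, $a\in[0,1]$ and $\reg(a,r(\mu),x)=0$. Explicitly,
\[
C=\begin{cases}
\{Kr\},&r>u,\\
[l,u],&r<l,\\
[\min\{r,Kr\},\max\{Kr,u\}],&l\le r\le u.
\end{cases}
\]
The map $[l,u]\mapsto[\beta P\min C,\ \beta P\max C]$ is monotone for inclusion, and it sends the constant interval $[-R,R]$ into itself. By compactness and dominated convergence, it commutes with decreasing countable intersections. Iteration from $[-R,R]$ therefore gives Borel functions $l\le u$ with
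\[
l=\beta P\min C,\qquad u=\beta P\max C .
\]

\textbf{Step 2: monotone transmission of promises.} For $s\in[0,1]$ put $c_s:=(1-s)\min C+s\max C$, so that $\beta Pc_s=l+s(u-l)$. Define
\[
x_s:=\begin{cases}
l,&r>u,\\
r,&l\le r\le u\ \text{ and }\ c_s\le\max\{r,Kr\},\\
c_s,&\text{otherwise}.
\end{cases}
\]
In each case $x_s\in[l,u]$, and $c_s=aKr+(1-a)x_s$ for some $a\in[0,1]$ with $\reg(a,r,x_s)=0$. At each state, $x_s$ is nondecreasing and left-continuous in $s$. The same is true of
\[
\Lambda_\mu(s):=\frac{x_s(\mu)-l(\mu)}{u(\mu)-l(\mu)}\in[0,1],
\]
where $0/0:=0$. Put $s_0:=0$, and let $s_{n+1}(\mu):=\Lambda_\mu(s_n(\pi\mu))$ on $G'$ and $s_{n+1}:=0$ on $G\setminus G'$. These functions increase to a Borel limit $s_*$. By left-continuity, $s_*(\mu)=\Lambda_\mu(s_*(\pi\mu))$ on $G'$. Thus $f:=l+s_*(u-l)$ satisfies
\begin{equation}\label{eq:transmit}
f(T_0(\mu,z))=x_{s_*(\mu)}(T_0(\mu,z)),\qquad f(\mu)=\beta\int c_{s_*(\mu)}(T_0(\mu,z))\,\vartheta(dz),\qquad\mu\in G.
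\end{equation}

\textbf{Step 3: pure actions.} Among the pure actions $a$ with $\reg(a,r,f)=0$, let $\phi^+$ and $\phi^-$ be Borel choices that maximize and minimize $aKr+(1-a)f$. Denote the resulting values by $c^+$ and $c^-$. By \eqref{eq:transmit}, $\beta Pc^-\le f\le\beta Pc^+$. For $\mu\in G$, the function
\[
t\mapsto\beta\int\big(c^+(T_0(\mu,z))\ind_{\{U(z)\le t\}}+c^-(T_0(\mu,z))\ind_{\{U(z)>t\}}\big)\,\vartheta(dz)
\]
is continuous and nondecreasing on $[0,1]$, and it takes the value $f(\mu)$. The least $t(\mu)$ at which it does so is Borel in $\mu$.

For $\mu\in G'$ set $\phi(\mu):=\phi^+(\mu)$ if $U(\zeta\mu)\le t(\pi\mu)$. At all other points of $G$ set $\phi:=\phi^-$. Then $f$ solves \eqref{eq:qh}, so $f=f^\phi$ and the regret vanishes on $G$. Off $G$ put $\phi:=\ind_{\{r>f^\phi\}}$.
\end{proof}

\subsection{The $N$-agent Limit}\label{sub:N}

Assumption \ref{as:cont} is now also in force. Thus $E$ is compact and $P$ maps $C(E)$ into itself.

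\begin{lemma}\label{lem:LLN}
For $g\in C(E)$ and $k\ge1$, we have $\sup_{E_N}|P_N^kg-P^kg|\to0$. If $\phi$ is continuous, then $f^\phi$ and $\rho^\phi$ are continuous, and $\sup_{E_N}\big(|f_N^\phi-f^\phi|+|\rho_N^\phi-\rho^\phi|\big)\to0$.
\end{lemma}

\begin{proof}
Given a configuration with empirical measure $\mu$ and the common shock $z$, the agents move independently. For $u\in C(S)$, the variable $\int u\,d\mu_1^N$ then has mean $\int u\,dT_0(\mu,z)$ and variance at most $\|u\|_\infty^2/N$. Polynomials in such integrals are dense in $C(E)$, which proves the case $k=1$. By induction, the same uniform convergence holds for the expectation of any product $g_1(\mu_1)\cdots g_k(\mu_k)$ with continuous factors. This gives the first claim. The second follows by truncating $\Pi_0$ after $m$ terms, with an error of at most $R\delta(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}]
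The implication (b)$\Rightarrow$(c) is a diagonal argument.

\medskip
\noindent(c)$\Rightarrow$(a). If $\Gr\Gamma_n$ is closed, then $h_{\Gamma_n,\ell}$ is upper semicontinuous, so it is a decreasing limit of continuous functions. Consequently
\begin{equation}\label{eq:graph}
\Gr\Gamma_{n+1}=\bigcap_{\ell}\ \bigcap_{g\in C(E),\ g\ge h_{\Gamma_n,\ell}}\{(\mu,w)\in E\times\mK:\ \ell\cdot w\le Pg(\mu)\}.
\end{equation}
By induction, all these graphs are compact. Put $w^{N,k}:=W_N^{\phi_N}(\mu_k^N)$. We claim that, for all $n$ and $k$, the distance from $(\mu_k^N,w^{N,k})$ to $\Gr\Gamma_n$ tends to zero in probability.

This is trivial for $n=0$. Assume it for $n$, and fix $\ell$ and $g$ as in \eqref{eq:graph}. The function $(\ell\cdot H(\mu,a,w)-g(\mu))^+$ is continuous on the compact set $E\times[0,1]\times\mK$. It vanishes wherever $w\in\Gamma_n(\mu)$ and $\reg(a,r(\mu),w_0)=0$. By the induction hypothesis and (c), its value at $(\mu^N_{k+1},\phi_N(\mu^N_{k+1}),w^{N,k+1})$ tends to zero in $L^1$. The $N$-agent version of \eqref{eq:rec}, Jensen's inequality and Lemma \ref{lem:LLN} give
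\[
\mE\big(\ell\cdot w^{N,k}-Pg(\mu_k^N)\big)^+\to0 .
\]
By compactness, any neighborhood of $\Gr\Gamma_{n+1}$ contains all points that satisfy a suitable finite set of the inequalities in \eqref{eq:graph} up to a suitable positive tolerance. This proves the claim for $n+1$.

Since $(\mu_0^N,w_0^{N,0})\to(\nu,v)$ in probability, each compact set $\{w\in\Gamma_n(\nu):w_0=v\}$ is nonempty. These sets decrease, so $v\in\mV(\nu)$.

\medskip
\noindent(a)$\Rightarrow$(b). Let $0<\eps<1$. Below, $C$ denotes constants that depend only on $R$. Choose $m\ge1$ with $\delta(m+1)\le\eps$, put $\eta:=\eps/m$, and choose $L$ with $(1-\eta)^L\le\eta$.

\textbf{Step 1: exact plans.} Given $x\in E$ and $(a^0,w^0)\in\cA(x)$, define Borel functions of the shocks by
\[
(a^{n+1},w^{n+1}):=\Theta_n\big(T^n(x,z_1,\dots,z_n),w^n,z_{n+1}\big).
\]
We call $(a^n)_{n\ge0}$ a \emph{plan from $x$}. Apply \eqref{eq:keep} to coordinate $j$ at depth $n+j$, successively for $j=0,1,\dots$, and use $|w_j^{n+j}|\le R\delta(j+1)\to0$. This shows that after every history of length $n$, the continuation value of the plan is $w_0^n$. So the plan has zero regret after every history.

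\textbf{Step 2: a strategy that forgets.} By uniform continuity, there are $x_1,\dots,x_q\in E$ and a continuous partition of unity $(\chi_i)$ on $E$ such that
\[
\chi_i(x)>0\quad\Longrightarrow\quad|r(T^n(x,z))-r(T^n(x_i,z))|\le\eps\quad\text{for all }n\le L+m,\ z\in\cZ^n .
\]
Fix a plan from each $x_i$, and a plan from $\nu$ with $w^0_0=v$. For any initial state, define actions $a_k$ as follows. Call $t\ge1$ a \emph{restart} if $U(Z_t^0)<\eta$. Before the first restart, follow the plan from $\nu$. At a restart $t$, choose the index $i$ with
\[
\sum_{j<i}\chi_j(\mu_{t-1})\le U(Z_t^0)/\eta<\sum_{j\le i}\chi_j(\mu_{t-1}).
\]
From time $t$ until just before the next restart, let $a_k$ be the action of the plan from $x_i$ after the history $(Z_t^0,\dots,Z_k^0)$. Let $V_k$ be the conditional continuation value of this strategy at time $k$.

Call a pair $(\mu,k)$ \emph{relevant} if $\mu=\nu$ or $k\ge L+2$. For a relevant pair, one of the following holds under $\mP^\mu$, outside an event of probability at most $(1-\eta)^L$:
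\begin{itemize}
\item there is a restart in $(k-L,k]$;
\item $\mu=\nu$ and no restart has occurred up to time $k$.
\end{itemize}
In both cases the rewards of the running plan at times $k,\dots,k+m$ are within $\eps$ of the true rewards. A new restart occurs in the next $m$ periods with probability at most $m\eta=\eps$. By Step 1 and \eqref{eq:stab},
\begin{equation}\label{eq:ideal}
\mE^\mu\reg(a_k,r(\mu_k),V_k)\le C\eps\ \text{ for relevant }(\mu,k),\qquad|V_0-v|\le C\eps\ \text{ if }\mu_0=\nu .
\end{equation}

\textbf{Step 3: a Lipschitz stationary version.} We find a Lipschitz $\phi$ with
\begin{equation}\label{eq:mimic}
\mE^\mu|\phi(\mu_k)-a_k|\le4\eta\qquad\text{for all relevant }(\mu,k).
\end{equation}
Let $\Phi(x,z_1,\dots,z_L)$ be the action $a_L$ for the initial state $x$ if a restart occurs among $1,\dots,L$, and let it be zero otherwise. The thresholds used at a restart $t$ are continuous in $x$ and do not depend on $z_t$, and $U(z_t)/\eta$ almost surely avoids them. Hence $x\mapsto\Phi(x,\cdot)$ is continuous from $E$ to $L^1(\vartheta^{\otimes L})$. Approximate finitely many of its values by continuous functions and combine them with a partition of unity. This gives a continuous $g:E\times\cZ^L\to[0,1]$ with $\sup_x\|g(x,\cdot)-\Phi(x,\cdot)\|_{L^1}\le\eta$.

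The range $G_0:=T_0(E\times\cZ)$ is a compact subset of $G$. By recall, $T^L$ is a homeomorphism from $G_0\times\cZ^L$ onto a closed subset of $E$. Tietze's theorem gives a continuous $\phi_\infty:E\to[0,1]$ with $\phi_\infty\circ T^L=g$ on $G_0\times\cZ^L$. Therefore
\[
\mE^\mu|\phi_\infty(\mu_k)-a_k|\le2\eta\qquad\text{for all }\mu\in E,\ k\ge L+1 .
\]

For the initial periods, consider the compact sets $O_k:=T^k(\{\nu\}\times\cZ^k)$ and $O:=\bigcup_{k\le L}O_k$. Let $x\in G$ and $n>k$. Under $\mP^x$, injectivity shows that $\mu_n\in O_k$ implies $\mu_{n-k}=\nu$, which has probability zero. Thus
\begin{equation}\label{eq:null}
P^n(x,O_k)=0\qquad\text{for }x\in G,\ n>k .
\end{equation}
In particular, the laws of $\mu_0,\dots,\mu_L$ under $\mP^\nu$ are mutually singular. Under $\mP^\nu$ the state $\mu_k$ determines the first $k$ shocks, so $a_k$ is a Borel function of $\mu_k$. By singularity one Borel function serves for all $k\le L$. Approximating it in $L^1$ gives a continuous $\phi_0:E\to[0,1]$ with $\mE^\nu|\phi_0(\mu_k)-a_k|\le\eta$ for $k\le L$.

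The functions $(1-n\operatorname{dist}(\cdot,O))^+$ decrease to $\ind_O$. By \eqref{eq:null} and Dini's theorem, one of them, say $\chi$, satisfies $P^{L+1}\chi\le\eta$ on the compact set $G_0\cup\{\nu\}$. Hence $\mE^\mu\chi(\mu_k)\le\eta$ for every relevant pair with $k\ge L+1$. Also $\chi(\mu_k)=1$ under $\mP^\nu$ for $k\le L$. The continuous policy $\chi\phi_0+(1-\chi)\phi_\infty$ therefore satisfies \eqref{eq:mimic} with $3\eta$ on the right. Any Lipschitz policy $\phi$ within $\eta$ of it in the supremum norm satisfies \eqref{eq:mimic}.

\textbf{Step 4: conclusion.} By \eqref{eq:mimic} and \eqref{eq:stab}, $\mE^\mu|f^\phi(\mu_k)-V_k|\le10R\eps$ for relevant pairs. Together with \eqref{eq:ideal} and \eqref{eq:mimic}, this gives
\[
|f^\phi(\nu)-v|\le C\eps,\qquad\max_{k\le L+1}P^k\rho^\phi(\nu)\le C\eps,\qquad\sup_EP^{L+2}\rho^\phi\le C\eps .
\]
Lemma \ref{lem:LLN} and the convergence $\mu_0^N\to\nu$ transfer the first two bounds to the $N$-agent system. For all $k\ge L+2$, the Markov property gives
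\[
\mE\,\rho_N^\phi(\mu_k^N)\le\sup_{E_N}P_N^{L+2}\rho_N^\phi\le C\eps+o(1),
\]
where the term $o(1)$ does not depend on $k$. Since $\eps$ was arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $0<\eps<1$, choose $m\ge1$ with $\delta(m+1)\le\eps$, and put $\eta:=\eps/m$. By \eqref{eq:fading}, uniform continuity and inner regularity, there are $n\ge1$ and disjoint compact sets $C_1,\dots,C_q\subset\cZ$ with two properties. Their union $\cZ^\circ$ has probability at least $1-\eta$, and $r\circ T^n$ oscillates by at most $\eps$ on each set $E\times C_{i_1}\times\dots\times C_{i_n}$. Let $r^\circ(i_1,\dots,i_n)$ be one of its values on that set.

We first replace $\vartheta$ by $\vartheta^\circ:=\vartheta(\cdot\mid\cZ^\circ)$, and write $f^\circ$ for continuation values under this law. The sets
\[
F_0:=E,\qquad F_j:=T^j\big(E\times(\cZ^\circ)^j\big)
\]
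are compact and decreasing, and the modified dynamics maps $F_j$ into $F_{j+1}$. By recall, $T^n$ is a homeomorphism from $F_1\times(\cZ^\circ)^n$ onto $F_{n+1}$. So the word $(i_1,\dots,i_n)$ of cells containing the last $n$ shocks is a continuous function on $F_{n+1}$. This word evolves as a finite Markov chain.

For this finite chain with the reward $r^\circ$, continuation values are continuous in the policy by \eqref{eq:stab}. Kakutani's theorem therefore gives a randomized equilibrium. Composed with the word, it is a continuous policy $\phi$ on $F_{n+1}$ with $\reg(\phi,r,f^\circ)\le2\eps$ there.

Next we extend $\phi$ to $F_n,\dots,F_0$ in turn. Suppose that $\phi$ is continuous on $F_{j+1}$, with regret below $3\eps$ there. Then $f^\circ$ is already determined and continuous on $F_j$. The continuous action
\[
\psi:=\min\{1,(r-f^\circ)^+/\eps\}
\]
has regret at most $\eps$ on $F_j$. A Tietze extension $\tilde\phi:F_j\to[0,1]$ of $\phi$ has regret below $3\eps$ on a relatively open neighborhood of $F_{j+1}$. Take a continuous $\chi:F_j\to[0,1]$ that equals one on $F_{j+1}$ and vanishes outside this neighborhood. Regret is affine in the action, so $\chi\tilde\phi+(1-\chi)\psi$ extends $\phi$ to $F_j$ with regret below $3\eps$.

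We arrive at a continuous policy on $E$. Shocks with laws $\vartheta$ and $\vartheta^\circ$ can be coupled so that they differ with probability at most $\eta$ in each period. By \eqref{eq:stab},
\[
|f^\phi-f^\circ|\le2R\big(m\eta+\delta(m+1)\big)\le4R\eps .
\]
Hence $\rho^\phi\le(3+4R)\eps$ on $E$. Again by \eqref{eq:stab}, a sufficiently close Lipschitz approximation has regret at most $(4+4R)\eps$. Lemma \ref{lem:LLN} then bounds its $N$-agent regret by $(5+4R)\eps$ on $E_N$ for all large $N$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
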